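# The Cost of Few Rounds in Federated Linear Regression with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tian, Feng and Yu (2024) found the minimax rate of linear regression under federated differential privacy. Their estimator uses logarithmically many rounds, and each site must hold more records than there are covariates. We show that, when the informative sites are known, either requirement can be removed, but not both. Let $K+1$ sites hold $n$ records each, with $d$ Gaussian covariates of unknown, well-conditioned covariance, and put $N=(K+1)n^2\epsilon^2$. If $n$ exceeds $d$ by a logarithmic factor, one round is optimal. If $n\le d^{1-\gamma}$, the one-round minimax squared error is $d^3/N$, against $d^2/N$ with interaction. If also $N\le d^{3-\gamma}$, every $T$-round protocol has error at least $e^{-O(T)}$, so gradient descent uses the optimal order of rounds. For sites of polylogarithmic size, which include local differential privacy, the rate for each fixed $T$ is $d^2/N+(d^3/N)^T$. These rates hold up to logarithmic factors. The lower bounds allow arbitrary messages.

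## 1 Introduction

Every round of a federated analysis requires the participating sites to compute and release something new. The number of rounds is therefore a basic cost of a private protocol, alongside its statistical error.

Li et al. (2024) formulate federated differential privacy (FDP) and study transfer learning under it. They estimate a mean in one round. For linear regression they run logarithmically many rounds of noisy gradient descent, and need at least of order $d/\epsilon$ records at each site. Their lower bound has the same value for every number of rounds, so it does not say whether this interaction is needed.

We show that the answer changes when the site size crosses the dimension. Section 2 treats large sites. Section 3 treats small sites and contains our main result, Theorem 3. All proofs are in the Appendices.

### 1.1 Federated regression

Site $k\in\{0\}\cup[K]$ holds $n_k$ records, and site $0$ is the target. All records are independent, and those at site $k$ follow
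$$
Y=\langle X,\beta^{(k)}\rangle+\xi,\qquad X\sim\mathcal N(0,\Sigma^{(k)}),\qquad \xi\sim\mathcal N(0,\sigma_k^2),
$$
with $\xi$ independent of $X\in\mathbb R^d$. Write $\beta=\beta^{(0)}$. The class $\mathcal P(h)$ consists of the models in which, for all $k$,
$$
\tfrac12I\preceq\Sigma^{(k)}\preceq2I,\qquad \tfrac12\le\sigma_k^2\le1,\qquad \|\beta^{(k)}\|\le1,\qquad \|\beta^{(k)}-\beta\|\le h.
$$
This is a submodel of the one in Section 3 of Li et al. (2024), with every source known to be informative.

### 1.2 Privacy framework

We use Definition 1 of Li et al. (2024). Each site splits its records into $T$ disjoint batches. In round $t$ it releases a message computed from its $t$-th batch and all messages of earlier rounds. Given those earlier messages, the mechanism $Q$ must satisfy
$$
Q(S\mid x)\le e^\epsilon Q(S\mid x')+\delta
$$
for all measurable sets $S$ and all batches $x,x'$ that differ in one record.

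Messages take values in standard Borel spaces. We also allow public randomness and empty batches, which only strengthens the lower bounds. The case $n_k=1$ is then sequentially interactive local differential privacy (LDP) with $T$ rounds. Throughout, $\epsilon\in(0,1)$ and $0\le\delta<1/2$.

### 1.3 Minimax risk with $T$ rounds

Define
$$
\mathcal R_T(h)=\inf\ \sup_{\mathcal P(h)}\mathbb E\|\hat\beta-\beta\|^2,\qquad N=\sum_{k=0}^Kn_k^2\epsilon^2,\qquad n=\max_kn_k.
$$
The infimum is over $T$-round $(\epsilon,\delta)$-FDP protocols and estimators based on their messages. For equal sites and $h=0$, the squared rate of Li et al. (2024) is
$$
\frac{d}{n(K+1)}+\frac{d^2}{N}.\tag{1}
$$
The second term dominates when $n\le d$.

### 1.4 Contributions

Table 1 summarises our results. The upper bounds use standard tools. The main contribution is a lower bound that depends on $T$. It holds even when all sites share one distribution, whose design covariance has condition number below two.

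| Site size | One round | $T$ rounds | Unlimited rounds |
|---|---|---|---|
| $n\gtrsim d\log d$ | rate (1) | rate (1) | rate (1) |
| $n\le d^{1-\gamma}$ | $d^3/N$ | $d^2/N+e^{-\Theta(T)}$, if $N\le d^{3-\gamma}$ | $d^2/N$ |
| $n\le\operatorname{polylog}(d)$ | $d^3/N$ | $d^2/N+(d^3/N)^T$, for fixed $T$ | $d^2/N$ |

*Table 1. The risk $\mathcal R_T(0)$, up to logarithmic factors and truncation at one, under the conditions of Corollary 4.*

### 1.5 Related work

**Private regression.** Auddy, Peng and Paul (2026) compare private federated M-estimators that use one, two or logarithmically many rounds. Their lower bound, like that of Li et al. (2024), has the order of (1). Under non-interactive LDP, Smith et al. (2017) solve least squares by perturbing sufficient statistics. The non-interactive bounds of Zhu et al. (2023), evaluated at full sparsity, are of order $d^2/N$ from below and $d^3/N$ from above. We show that $d^3/N$ is the correct order on the Euclidean ball.

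**Interaction under privacy.** Smith et al. (2017) prove round lower bounds for a restricted class of optimisation methods. Dagan and Feldman (2020) prove exponential non-interactive lower bounds for margin classification and convex losses, and note that least squares has efficient non-interactive solutions. Interaction is also known to help in sparse regression under shuffled privacy (Zhang et al., 2026), and when two servers hold different covariates of the same individuals (Auddy, Cai and Chakraborty, 2026). We know of no earlier lower bound showing that well-conditioned dense regression needs a growing number of rounds under LDP or FDP.

**Sources of the techniques.** We track the part of $\beta$ outside a growing subspace, as in matrix–vector query lower bounds (Braverman et al., 2020). Kacham and Woodruff (2023) prove round lower bounds for general linear measurements of a matrix. The role of an unknown covariance when $n<d$ is related to Kong and Valiant (2018). Our integration by parts is of van Trees type (Gill and Levit, 1995). Lemma 6 adapts the score attack of Cai et al. (2021), and Lemma 7 is related to the Fisher information bounds of Barnes et al. (2020). The new ingredients are the ratio inequality in Lemma 5 and a recursive construction of the subspace for arbitrary nonlinear messages.

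### 1.6 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The map $\Pi_B$ projects onto the Euclidean or Frobenius ball of radius $B$. The space $\mathbb S^d$ of symmetric matrices carries the Frobenius inner product, and $A_+$ is the positive part of $A\in\mathbb S^d$. Constants $c,C>0$, and those hidden in $\lesssim$, are absolute unless stated otherwise. For $\delta>0$, put $L=\log\{e\,dn(K+1)/\delta\}$.

The Gaussian mechanism adds noise of standard deviation $\sqrt{2\log(1.25/\delta)}/\epsilon$ times the $\ell_2$-sensitivity to each coordinate. It is $(\epsilon,\delta)$-differentially private (Dwork and Roth, 2014, Theorem A.1).

## 2 Linear Regression with Large Sites

A large site can compute a stable, almost unbiased estimate on its own. We use one pass of stochastic gradient descent followed by output perturbation, as in Feldman et al. (2020).

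Let $\rho=8L/n$ and $B=C_0\sqrt L$, with $C_0$ a large constant. Each site sets $\tilde X_i=X_i\mathbf 1\{\|X_i\|^2\le400d\}$ and $\theta_0=0$, and computes
$$
\theta_i=\theta_{i-1}+\rho\tilde X_i\,\Pi_B(Y_i-\tilde X_i^\top\theta_{i-1}),\qquad i\in[n].
$$
It releases $\theta_n$ by the Gaussian mechanism with sensitivity $40\rho B\sqrt d$. The estimator $\hat\beta$ is the average of the releases.

**Theorem 1.** *Suppose $\delta>0$ and $n_k=n\ge3200\,dL$ for all $k$. This one-round protocol is $(\epsilon,\delta)$-FDP and, uniformly over $\mathcal P(h)$,*
$$
\mathbb E\|\hat\beta-\beta\|^2\lesssim h^2+\frac{Ld}{n(K+1)}+\frac{L^4d^2}{N}.
$$

The condition on $n$ does not involve $\epsilon$. A single release may be mostly noise, but its bias is negligible.

## 3 Linear Regression with Small Sites

### 3.1 Federated private regression in $T$ rounds

The following protocol uses noisy gradient or Newton steps; compare Avella-Medina et al. (2023). Let $n_k=n\le d$ and $\alpha=C_1T^3L^3d^2/N$, with $C_1$ a large constant. If $T>\max\{n,K+1\}$, output zero. Otherwise, start from $\beta^0=0$ and do the following in each round $t$.

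1. If $n\ge T$, every site uses $\lfloor n/T\rfloor$ fresh records. If not, $\lfloor(K+1)/T\rfloor$ new sites use all their records.
2. Each active site computes the batch averages of $\Pi_{C_0\sqrt dL}\{X(Y-X^\top\beta^{t-1})\}$ and $\Pi_{C_0dL}(XX^\top)$. It releases each by the Gaussian mechanism with parameters $(\epsilon/2,\delta/2)$.
3. The server averages the releases to obtain $\hat g$ and $\hat S$. If $\alpha d>9/25$, it sets $H=\frac54I$. Otherwise $H$ is $\hat S$ with its eigenvalues clipped to $[1/2,2]$.
4. The server sets $\beta^t=\Pi_1(\beta^{t-1}+H^{-1}\hat g)$.

**Theorem 2.** *Suppose $\delta>0$ and $n_k=n\le d$ for all $k$. This protocol is $(\epsilon,\delta)$-FDP and, uniformly over $\mathcal P(h)$,*
$$
\mathbb E\|\beta^T-\beta\|^2\lesssim h^2+\alpha+\min\{9/25,\ \alpha d\}^T.
$$

Thus logarithmically many rounds attain (1), up to logarithmic factors, however small the sites are. If the covariances were known, taking $H$ to be their average would remove the last term after one round.

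### 3.2 Optimality and minimax lower bound

**Theorem 3.** *Let $d\ge8$, $h\ge0$ and $0\le\delta\le\epsilon^4d^{-6}$. The site sizes may be unequal.*

*(i) For every $T$, we have $\mathcal R_T(h)\ge c\min\{1,d^2/N\}$.*

*(ii) For integers $j,T\ge1$, put*
$$
\kappa=\{jT\log(d+1)\}^5,\qquad \Delta=\min\Big\{\frac d\kappa,\ \Big(\frac d{n\kappa}\Big)^j\Big\}.
$$
*If $n\kappa\le d$, then*
$$
\mathcal R_T(h)\ \ge\ c^{\,jT}\min\Big\{1,\ \frac{d^2\Delta}{\kappa N}\Big\}^{1+j(T-1)}.
$$

Part (i) is the privacy term of Li et al. (2024). We include it because their theorem assumes a large target site. In part (ii), the integer $j$ is ours to choose. When $n\le d^{1-\gamma}$, a constant $j$ makes $\Delta$ equal to $d$ up to logarithmic factors.

**Corollary 4.** *Fix $\gamma\in(0,1)$ and $A>0$. Suppose that $n_k=n$ for all $k$, that $n,K\le d^A$, and that $d^{-A}\le\delta\le\epsilon^4d^{-6}$. Let $d$ be sufficiently large and write $\mathcal R_T=\mathcal R_T(0)$. Below, constants may depend on $\gamma$ and $A$, and tildes hide powers of $\log d$.*

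*(i) If $n\ge3200\,dL$, then $\mathcal R_T=\tilde\Theta\big(1\wedge\{d/(n(K+1))+d^2/N\}\big)$ for every $T\ge1$.*

*(ii) If $n\le d^{1-\gamma}$, then $\mathcal R_1=\tilde\Theta(1\wedge d^3/N)$. Under the weaker condition $n\le d/\log^{11}d$, we still have $\mathcal R_1\ge d^{-o(1)}(1\wedge d^3/N)$.*

*(iii) If $n\le d^{1-\gamma}$ and $d^2\le N\le d^{3-\gamma}$, then for every $T\ge1$,*
$$
c\Big(\frac{d^2}N+e^{-CT}\Big)\le\mathcal R_T\le\tilde O\Big(\frac{d^2}N\Big)+Ce^{-T}.
$$

*(iv) If $n\le\log^Ad$, then for each fixed $T$, with hidden factors depending also on $T$,*
$$
\mathcal R_T=\tilde\Theta\Big(1\wedge\Big\{\frac{d^2}N+\Big(\frac{d^3}N\Big)^T\Big\}\Big).
$$

We draw three consequences.

- **A transition at $n\approx d$.** The exponent of $d$ in the one-round privacy cost falls from three to two within a polylogarithmic window of site sizes.
- **Logarithmically many rounds are necessary.** If $n\le d^{1-\gamma}$ and $d^{2+\gamma}\le N\le d^{3-\gamma}$, then attaining (1) up to logarithmic factors takes $\Theta(\log d)$ rounds.
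- **Each additional round matters.** In the setting of (iv), with $N\ge d^{2+\gamma}$, a fixed number $T\ge2$ of rounds attains (1) exactly when $N\gtrsim d^{3+1/(T-1)}$, up to logarithmic factors.

The proof of Theorem 3 takes $\beta=\Sigma^{-1}e_1/2$ with $\Sigma$ random. A private round can be very informative about $\Sigma$ only in a few directions. We reveal those directions beforehand through auxiliary messages, called probes. Each revelation removes only a constant fraction of the remaining part of $\beta$.

A site with many records can choose its directions from its own data, so the probes themselves leak information. We therefore probe the probes. Each level leaks less than the previous one by a factor of about $n/d$, and $j$ is the number of levels.

## 4 Conclusion

Under FDP, the size of a site relative to the dimension determines whether linear regression needs interaction. Large sites need none. Sites with $n\le d^{1-\gamma}$ need as many rounds as gradient descent, up to a constant factor, until $N$ approaches $d^3$. At that point the covariance itself becomes estimable in operator norm.

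Some questions remain. When $n$ grows polynomially, $N>d^3$ and $T\ge2$, the exponents in Theorems 2 and 3 differ. We have not optimised the condition on $\delta$ or tracked the condition number. Our proof also uses the fresh batches in the definition of FDP, and does not cover protocols that reuse records across rounds.

# Appendices

We use three standard facts.

**(F1)** An $m\times m'$ standard Gaussian matrix $G$ satisfies $\mathbb E\|G\|\le\sqrt m+\sqrt{m'}$, $\mathbb E\|G\|^2\le3(m+m')$ and $\mathbb P(\|G\|>\sqrt m+\sqrt{m'}+t)\le e^{-t^2/2}$. These follow from Vershynin (2018, Theorem 7.3.1) and Gaussian concentration. When $m=m'=d$, the matrix $(G+G^\top)/2$ is a standard Gaussian element of $\mathbb S^d$.

**(F2)** Independent centred random matrices $A_k\in\mathbb S^p$, with $p\ge3$, satisfy (Tropp, 2016, Theorem I)
$$
\mathbb E\Big\|\sum_kA_k\Big\|^2\lesssim\log p\,\Big\|\sum_k\mathbb EA_k^2\Big\|+\log^2p\ \mathbb E\max_k\|A_k\|^2.
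$$

**(F3)** Independent bounded random symmetric matrices satisfy $\mathbb E\operatorname{tr}\exp(\sum_kA_k)\le\operatorname{tr}\exp(\sum_k\log\mathbb Ee^{A_k})$ (Tropp, 2012, Lemma 3.4).

## A Technical Details of Section 2

### A.1 Proof of Theorem 1

**Privacy.** We have $\rho\|\tilde X_i\|^2\le1$. Each update is Lipschitz in $\theta_{i-1}$, with Jacobian $I$ or $I-\rho\tilde X_i\tilde X_i^\top$ almost everywhere. It is therefore non-expansive. Changing record $i$ changes $\theta_i$, and hence $\theta_n$, by at most $40\rho B\sqrt d$.

**The unclipped recursion.** Fix a site $k$. For a unit vector $v$, the Cauchy–Schwarz and Markov inequalities give
$$
\mathbb E\big[(v^\top X)^2\mathbf 1\{\|X\|^2>400d\}\big]\le\sqrt{12}\sqrt{2/400}<1/4.
$$
Thus $\mathbb E\tilde X\tilde X^\top\succeq I/4$. Let $\theta_i'$ follow the recursion without $\Pi_B$, and put $u_i=\theta_i'-\beta^{(k)}$ and $A_i=I-\rho\tilde X_i\tilde X_i^\top$. Then $0\preceq A_i\preceq I$ and
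$$
u_i=A_iu_{i-1}+\rho\xi_i\tilde X_i.
$$

Given the covariates, $u_i$ is Gaussian with mean $m_i=A_im_{i-1}$, and $\|m_i\|\le1$. Its covariance is at most $\rho I$ by induction, because $\rho A_i^2+\rho^2\tilde X_i\tilde X_i^\top\preceq\rho I$. Also $\mathbb E\|m_n\|^2\le(1-\rho/4)^n\le e^{-2L}$. Hence
$$
\|\mathbb Eu_n\|\le e^{-L},\qquad\mathbb E\|u_n\|^2\le e^{-2L}+\rho d.
$$

**The effect of clipping.** When $\tilde X_i\ne0$, the unclipped residual is
$$
\xi_i-\tilde X_i^\top(u_{i-1}-m_{i-1})-X_i^\top m_{i-1}.
$$
Each term is conditionally a centred Gaussian with variance at most two. For the second term condition on all covariates, and for the third on the earlier ones. So $\theta_n=\theta_n'$ except with probability $6ne^{-B^2/36}$.

We always have $\|\theta_n\|\le160LB\sqrt d$, and $\mathbb E\|\theta_n'\|^4\lesssim1$. For large $C_0$, Cauchy–Schwarz therefore gives $\mathbb E\|\theta_n-\theta_n'\|^2\le e^{-2L}$.

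Averaging over the independent sites and including the privacy noise yields
$$
\mathbb E\|\hat\beta-\beta\|^2\lesssim h^2+e^{-2L}+\frac{\rho d}{K+1}+\frac{\rho^2B^2d^2L}{(K+1)\epsilon^2}.
$$
Substituting $\rho$ and $B$ completes the proof. ∎

## B Technical Details of Section 3

### B.1 Proofs of results in Section 3

#### B.1.1 Proof of Theorem 2

Privacy follows by composing the two Gaussian mechanisms. If $T>\max\{n,K+1\}$, then $N<T^3$ and $\alpha\ge1$, so the bound is trivial. Otherwise each round uses $K'$ sites with $m\le d$ records each, where $K'm^2\epsilon^2\ge N/(4T^2)$.

Condition on the past, and let $\bar\Sigma$ be the average covariance of the active sites. The variables $\|X(Y-X^\top\beta^{t-1})\|/\sqrt d$ and $\|X\|^2/d$ have bounded sub-exponential norms. For large $C_0$, both squared clipping biases are therefore $O(1/N)$.

Write $\hat g=\bar\Sigma(\beta-\beta^{t-1})+\zeta$. Adding the contributions of heterogeneity, clipping, sampling and privacy noise, and using (F1), gives
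$$
\mathbb E\|\zeta\|^2\lesssim h^2+\frac1N+\frac d{K'm}+\frac{d^2L^3}{K'm^2\epsilon^2},\qquad
\mathbb E\|\hat S-\bar\Sigma\|^2\lesssim\frac1N+\frac{d^2}{K'm}+\frac{d^3L^3}{K'm^2\epsilon^2}.
$$
Since $m\le d$, for large $C_1$ these are at most $C(h^2+\alpha)$ and $\alpha d/16$, respectively.

If $H=\frac54I$, then $\|I-H^{-1}\bar\Sigma\|\le3/5$. Otherwise, Weyl's inequality gives $\|H-\hat S\|\le\|\hat S-\bar\Sigma\|$, so $\|I-H^{-1}\bar\Sigma\|\le4\|\hat S-\bar\Sigma\|$. Projection is non-expansive, so $e_t=(\mathbb E\|\beta^t-\beta\|^2)^{1/2}$ satisfies
$$
e_t\le\min\{3/5,\sqrt{\alpha d}\}\,e_{t-1}+C(h+\sqrt\alpha),\qquad e_0\le1.
$$
Iterating proves the theorem. ∎

#### B.1.2 Proof of Theorem 3

Put $p=d+1$ and $\ell=\log p$. A record is a vector in $\mathbb R^p$ whose last coordinate is the response. Vectors and matrices of dimension $d$ are padded with zeros when needed. We bound a Bayes risk, so we may fix the public randomness and take $\hat\beta$ to be a function of the messages. Lemmas 5–8 are proved in Section B.2.

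**Step 1: the prior.** For $\Sigma\in\mathbb S^d$ with $\|\Sigma-I\|\le1/4$, let every record at every site have law $\mathcal N(0,\Gamma)$, where
$$
\Gamma=\begin{pmatrix}\Sigma&e_1/2\\ e_1^\top/2&1\end{pmatrix}\succeq\tfrac14I.
$$
The regression vector is $\beta=\Sigma^{-1}e_1/2$, with $2/5\le\|\beta\|\le2/3$. The noise variance is $1-e_1^\top\Sigma^{-1}e_1/4\in[2/3,4/5]$. These models belong to $\mathcal P(0)\subseteq\mathcal P(h)$.

Let $\varphi$ be the density of $I+W/(32\sqrt d)$, where $W$ is standard Gaussian in $\mathbb S^d$. Take the prior density
$$
\pi(\Sigma)\ \propto\ \varphi(\Sigma)\min\{1,(3-16\|\Sigma-I\|)_+\}.
$$
It is Lipschitz and supported on $\{\|\Sigma-I\|\le3/16\}$. By (F1), $\mathbb E_\varphi\|\Sigma-I\|\le1/16$. Markov's inequality then shows that the normalising constant is at least $1/2$. Since $\nabla\varphi=-1024d(\Sigma-I)\varphi$,
$$
\int\|\nabla\pi(\Sigma)\|\,d\Sigma\le2(16+64d)\le160d.\tag{2}
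$$

**Step 2: staged experiments.** Fix an integer $j\ge0$ and put $\tau^2=1/\{8(j+1)\}$. A *channel* is a Markov kernel from $\mathbb R^{m\times p}$ to a message space that does not depend on $\Sigma$.

A *staged experiment* has stages $s=1,\dots,S$, each with a level $i\in\{0,\dots,j\}$. In stage $s$, finitely many channels $Q_{s,k}$ are chosen as functions of the earlier messages. They are applied independently to fresh batches $x_{s,k}$ of fixed sizes, whose rows are i.i.d. $\mathcal N(0,\Gamma-i\tau^2I)$. This produces messages $Z_{s,k}$. An FDP protocol is a staged experiment in which every stage has level zero.

Decompose each batch as
$$
x_{s,k}=y_{s,k}+\tau g_{s,k},
$$
where $g_{s,k}$ is standard Gaussian and independent of $y_{s,k}$. The rows of $y_{s,k}$ have law $\mathcal N(0,\Gamma-(i+1)\tau^2I)$, which is the input law at level $i+1$.

For a channel $Q$ and a fixed $y\in\mathbb R^{m\times p}$, let $\mathbb E_y$ refer to drawing a standard Gaussian $g$ and then $Z\sim Q(\cdot\mid y+\tau g)$. Define
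$$
M_Q(y,Z)=\mathbb E_y[g^\top g-mI\mid Z],\qquad \mathbf M_s=\sum_kM_{Q_{s,k}}(y_{s,k},Z_{s,k}).
$$
The function $M_Q$ does not depend on $\Sigma$. Given $\Sigma$ and the earlier stages, the summands of $\mathbf M_s$ are independent and centred.

Fix $\eta>0$, and write $a(P)=(\|P\beta\|^2+\eta^2)^{1/2}$. Let $P\succeq P'$ be orthogonal projections on $\mathbb R^d$ determined by the messages up to stage $s$, with $\operatorname{rank}P'\ge d/2+1$. Lemma 5 shows that
$$
\mathbb E\frac{a(P)}{a(P')}\le C+\frac C{\tau^2d}\,\mathbb E\Big\|P\sum_{s'\le s}\mathbf M_{s'}P\Big\|.\tag{3}
$$

**Step 3: part (i).** Apply (3) to the protocol itself, with $j=0$ and $P=I_d$. Let $P'$ project onto the orthogonal complement of $\hat\beta$. Lemma 6 and the orthogonality of martingale differences give $\mathbb E\|\sum_s\mathbf M_s\|_F^2\lesssim N$. Since $a(P)\ge2/5$,
$$
\mathbb E\{1/a(P')\}\lesssim1+\sqrt N/d.
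$$
Also $a(P')^2\le\|\hat\beta-\beta\|^2+\eta^2$. Jensen's inequality and the limit $\eta\to0$ give part (i).

**Step 4: profiles and probes.** Say that $Q$ has *profile* $(\nu,\lambda,\mu)$, with $\nu>0$, if $M=M_Q(y,Z)$ satisfies, for every $y$,
$$
\operatorname{tr}(\mathbb E_yM^2-\lambda I)_+\le\nu,\qquad\mathbb E_y(\|M\|^2-\mu)_+\le\lambda.
$$

The matrix $\Psi_Q(y)=(\mathbb E_yM^2-\lambda I)_+/\nu$ then has trace at most one. Given $y$, we can draw a vector $\psi$ with $\|\psi\|\le1$ and $\mathbb E\psi\psi^\top=\Psi_Q(y)$. To do so, pick a column of $\Psi_Q(y)^{1/2}$ with probability equal to its squared norm, and normalise it. With the remaining probability, take $\psi=0$.

Consider a stage of level $i<j$ whose channels $Q_k$ have at most $n$ rows and profiles $(\nu_k,\lambda_k,\mu_k)$. Its *totals* are
$$
\nu=\sum_k\nu_k,\qquad\lambda=\sum_k\lambda_k,\qquad\mu=\max_k\mu_k.
$$
Its *probe of strength $b$* is the following channel on $n$ rows.

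1. Choose $k$ with probability $\nu_k/\nu$.
2. Keep as many input rows as $Q_k$ uses, call them $y$, and draw $\psi$ from $\Psi_{Q_k}(y)$.
3. Release $\sqrt b\,\psi+w$, with independent $w\sim\mathcal N(0,I_p)$.

The corresponding *probe stage* runs $r$ copies of this channel at level $i+1$. Probes occur only in the proof and need not be private.

Lemmas 6 and 7 give the following profiles:
$$
\begin{aligned}
&\text{private channel on }m\text{ rows:}&&(Cm^2\epsilon^2,\ Cm^2\epsilon^2/d,\ Cm^2\epsilon^2),\\
&\text{probe of strength }b\ge\ell:&&(Cnb,\ Cb,\ Cpb).
\end{aligned}\tag{4}
$$

**Step 5: adding probes to the protocol.** We now prove part (ii). Give site $k$ a fresh batch of $n_k$ records in every round, which can only help the protocol. Set
$$
r=\Big\lfloor\frac d{4jT}\Big\rfloor,\qquad q=\frac d{n\kappa}\ge1,\qquad b_i=\ell\min\Big\{\frac d\kappa,\ q^{\,j-i+1}\Big\},\quad i\in[j].
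$$
Since $d\ge\kappa\ge4jT$, we have $r\ge1$ and $p/r\lesssim jT$. Moreover,
$$
\ell\le b_i\le\ell d/\kappa\le p,\qquad b_i\le qb_{i+1}\ \ (i<j),\qquad b_j\le\ell q,\qquad b_1=\ell\Delta.
$$

The channels of round $t$ are determined by the protocol's earlier messages. Regard this round as a level-zero stage. For $i=1,\dots,j$, define its level-$i$ stage as the probe stage, of strength $b_i$, for its level-$(i-1)$ stage.

Run these stages in the order $j,j-1,\dots,0$, and then pass to round $t+1$. This gives a staged experiment with $S=(j+1)T$ stages. No channel uses a probe message, so the joint law of $(\Sigma,\hat\beta)$ is unchanged.

Let $P_s$ project onto the orthogonal complement of $e_p$ and all probe messages released up to stage $s$. At the last stage, remove the direction $\hat\beta$ as well. These are decreasing projections on $\mathbb R^d$, with $P_0=I_d$ and
$$
\operatorname{rank}P_S\ge d-jTr-1\ge d/2+1.
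$$

Put $\omega_s=\mathbb E\|P_{s-1}\mathbf M_sP_{s-1}\|^2$. Every stage of level below $j$ comes directly after its probe stage. We may therefore apply Lemma 8, conditionally on $\Sigma$ and the messages preceding that probe stage. For level $j$ we use the first bound of Lemma 8, which needs no probe. With (4), this gives
$$
\begin{aligned}
\text{level }j:&\quad\omega_s\lesssim\ell^2(rnb_j+pb_j)\lesssim\ell^3d^2/\kappa,\\
\text{level }0<i<j:&\quad\omega_s\lesssim\ell^2(npb_i/b_{i+1}+pb_i)\lesssim\ell^3d^2/\kappa,\\
\text{level }0:&\quad\omega_s\lesssim\ell^2\Big(\frac{Np}{rb_1}+\frac Nd+n^2\Big)\lesssim\ell^2\Big(\frac{jTN}\Delta+\frac{d^2}\kappa\Big).
\end{aligned}
$$

**Step 6: iterating the ratio bound.** Since the projections decrease, (3) implies
$$
\mathbb E\frac{a(P_{s-1})}{a(P_s)}\le C+\frac C{\tau^2d}\sum_{s'\le s}\sqrt{\omega_{s'}}.
$$
We have $S/\tau^2\le32j^2T$, and both $j^4T^2\ell^3$ and $j^5T^3\ell^2$ are at most $\kappa$.

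The first $j$ stages precede all level-zero stages, so for them the right-hand side is at most an absolute constant $C_2\ge1$. For every later stage it is at most $C_2\sqrt U$, where
$$
U=\max\Big\{1,\frac{\kappa N}{d^2\Delta}\Big\}.
$$
Among these later stages, the projection can change only at the $j(T-1)$ probe stages and at stage $S$. By Jensen's inequality,
$$
\mathbb E\log\frac{a(P_0)}{a(P_S)}\le(jT+1)\log C_2+\frac{1+j(T-1)}2\log U.
$$

Finally, $a(P_0)\ge2/5$ and $P_S\hat\beta=0$. Therefore
$$
\mathbb E\|\hat\beta-\beta\|^2+\eta^2\ge\mathbb E\,a(P_S)^2\ge\exp\{2\,\mathbb E\log a(P_S)\}\ge\tfrac4{25}\,C_2^{-2(jT+1)}\,U^{-1-j(T-1)}.
$$
Letting $\eta\to0$ proves part (ii). ∎

#### B.1.3 Proof of Corollary 4

Under the assumptions, $L\lesssim\log d$. The risk is at most one and is non-increasing in $T$. The upper bounds follow from Theorems 1 and 2, using at most $\log^2d$ rounds and the inequality $9/25<e^{-1}$. It remains to prove the lower bounds.

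For (i), combine Theorem 3(i) with the classical non-private lower bound $c\,(1\wedge d/\{n(K+1)\})$.

For (ii) and (iii), take $j=\lceil2/\gamma\rceil$. If $T\le\log^2d$, then $\kappa$ is polylogarithmic and $d/(n\kappa)\ge d^{\gamma/2}$. Hence $\Delta=d/\kappa$, and Theorem 3 gives both claims. If $T>\log^2d$, then $e^{-T}\le d^2/N$ in (iii), so Theorem 3(i) suffices.

For the second claim of (ii), take $j=\lceil\log d/\log\log d\rceil$. Then $\kappa\le\log^{10}d$ and $d/(n\kappa)\ge\log d$. Again $\Delta=d/\kappa$, and $c^j=d^{-o(1)}$.

For (iv), take $j=1$, so that $\Delta=d/(n\kappa)$, and use both parts of Theorem 3. ∎

### B.2 Auxiliary results

We keep the notation of Section B.1.2.

**Lemma 5.** *Inequality (3) holds in every staged experiment with prior $\pi$.*

*Proof.* Discard the stages after $s$, and let $Z$ denote all remaining messages. Put $a=a(P)$, $a'=a(P')$ and
$$
v=\frac{P\beta}a,\qquad v'=\frac{P'\beta}{a'},\qquad V=\tfrac12(vv'^\top+v'v^\top).
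$$
For fixed $Z$, the map $\Sigma\mapsto V$ is a smooth vector field on $\{\Sigma\in\mathbb S^d:\|\Sigma-I\|<1/4\}$. It and its first derivatives are bounded uniformly in $Z$. We bound its expected divergence in two ways.

*Integration by parts.* Let a row $x=y+\tau g$ have precision matrix $\Theta$. Its score with respect to its covariance is $\frac12(\Theta xx^\top\Theta-\Theta)$. Given $x$, the vector $g$ has law $\mathcal N(\tau\Theta x,I-\tau^2\Theta)$. The score therefore equals
$$
\frac1{2\tau^2}\,\mathbb E[gg^\top-I\mid\Sigma,x].
$$

The messages are generated from the rows by a kernel free of $\Sigma$, and only the upper left block of $\Gamma$ varies with $\Sigma$. Given $\Sigma$ and the rows, the messages are independent of the $g$'s. Integrating by parts against $\pi$ gives
$$
-\mathbb E\operatorname{div}V=\int\langle\mathbb E_\Sigma V,\nabla\pi\rangle\,d\Sigma+\frac1{2\tau^2}\sum_{s'\le s}\sum_k\mathbb E\big\langle V,\ g_{s',k}^\top g_{s',k}-m_{s',k}I\big\rangle,
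$$
where $m_{s',k}$ is the batch size.

Now condition on $\Sigma$, $Z$ and all the $y$'s. Each $g_{s',k}$ affects the other messages only through $Z_{s',k}$. The conditional mean of its term $g^\top g-mI$ is thus $M_{Q_{s',k}}(y_{s',k},Z_{s',k})$. Both $v$ and $v'$ lie in the range of $P$ and have norm at most one. By (2),
$$
-\mathbb E\operatorname{div}V\le160d+\frac1{2\tau^2}\,\mathbb E\Big\|P\sum_{s'\le s}\mathbf M_{s'}P\Big\|.\tag{5}
$$

*Direct calculation.* Let $\Omega=\Sigma^{-1}$, so that $\frac45I\preceq\Omega\preceq\frac43I$. Define
$$
J=\frac{P-vv^\top}a\succeq0,\qquad J'=\frac{P'-v'v'^\top}{a'}\succeq0.
$$
In a direction $E\in\mathbb S^d$, the derivatives are
$$
\partial_E\beta=-\Omega E\beta,\qquad\partial_Ev=-J\Omega E\beta,\qquad\partial_Ev'=-J'\Omega E\beta.
$$

As $E$ ranges over an orthonormal basis of $\mathbb S^d$, we have $\sum_EEAE=\frac12\{\operatorname{tr}(A)I+A^\top\}$ for every matrix $A$. Since $\langle E,\partial_EV\rangle=v'^\top E\,\partial_Ev+v^\top E\,\partial_Ev'$, it follows that
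$$
-2\operatorname{div}V=\operatorname{tr}(J\Omega)\,v'^\top\beta+\operatorname{tr}(J'\Omega)\,v^\top\beta+v'^\top\Omega J\beta+v^\top\Omega J'\beta.
$$

The first term is non-negative. In the second, $\operatorname{tr}J'\ge d/(2a')$ and $v^\top\beta=\|P\beta\|^2/a$. Also $J\beta=(1-\|v\|^2)v$, and likewise for $J'$, so each of the last two terms is at least $-4/3$. Using $\eta^2\le aa'$, we obtain
$$
-2\operatorname{div}V\ge\frac{2d}5\,\frac{\|P\beta\|^2}{aa'}-\frac83\ge\frac{2d}5\Big(\frac a{a'}-1\Big)-\frac83.
$$
Together with (5), this proves (3). ∎

**Lemma 6.** *Let $Q$ be an $(\epsilon,\delta)$-differentially private channel on $m$ rows, with $\delta\le\epsilon^4d^{-6}$. Then $\mathbb E_y\|M_Q(y,Z)\|_F^2\lesssim m^2\epsilon^2$ for every $y$, and $Q$ has the first profile in (4).*

*Proof.* Fix $y$ and a row index $l$. Put $S_l=g_lg_l^\top-I$ and $A_l=\mathbb E_y[S_l\mid Z,g_{-l}]$, where $g_{-l}$ denotes the other rows of $g$. Condition on $g_{-l}$. Let $Z'$ have the law of $Z$ and be independent of $g_l$.

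For each value of $g_l$, the law of $Z$ given $g_l$ and the law of $Z'$ satisfy the privacy inequality in both directions. Apply it to the positive and negative parts of a bounded function $f$. This gives
$$
\mathbb E[f(Z)\mid g_l]\le\mathbb Ef(Z')+(e^\epsilon-1)\,\mathbb E|f(Z')|+2\delta\sup|f|.
$$

Let $F=\{z:\|A_l(z)\|_F>3\epsilon\}$, and take $f(z)=\mathbf 1_F(z)\langle A_l(z),S_l\rangle/\|A_l(z)\|_F$. For a fixed symmetric matrix $E$ of unit Frobenius norm, $\langle E,S_l\rangle$ has mean zero and variance two. Integrating over $g_l$ therefore gives
$$
\mathbb E\big[\|A_l\|_F\mathbf 1_F(Z)\big]\le\sqrt2(e^\epsilon-1)\,\mathbb P(Z\in F)+2\delta\,\mathbb E\|S_l\|_F.
$$

Since $\sqrt2(e^\epsilon-1)\le3\epsilon$, the excess $\zeta_l=(\|A_l\|_F-3\epsilon)_+$ satisfies $\mathbb E\zeta_l\lesssim p\delta$. Also $\mathbb E\zeta_l^3\le\mathbb E\|S_l\|_F^3\lesssim p^3$. By Cauchy–Schwarz,
$$
\mathbb E\zeta_l^2\lesssim p^2\sqrt\delta\lesssim\epsilon^2/d.
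$$

Now $M=\sum_l\mathbb E_y[A_l\mid Z]$. Thus $\|M\|_F\le3m\epsilon+\zeta$, where $\zeta=\sum_l\mathbb E_y[\zeta_l\mid Z]$ and $\mathbb E_y\zeta^2\lesssim m^2\epsilon^2/d$. This bounds $\operatorname{tr}\mathbb E_yM^2$ as claimed. It also gives $(\|M\|^2-18m^2\epsilon^2)_+\le2\zeta^2$, which proves the second profile condition. ∎

**Lemma 7.** *Let $n\le p$ and $b\ge\log p$. Suppose a channel on $n$ rows releases $Z=\sqrt b\,\psi+w$. Here $\psi$ is any randomised function of the input with $\|\psi\|\le1$, and $w$ is an independent standard Gaussian vector. Then the channel has profile $(Cnb,Cb,Cpb)$.*

*Proof.* Fix $y$. Write $g=(u+u')/\sqrt2$, with $u,u'$ independent standard Gaussian matrices. Then $\mathbb E[u^\top u'\mid g]=\frac12(g^\top g-nI)$, so
$$
M=2\,\mathbb E[u^\top\hat u\mid Z],\qquad\text{where }\hat u=\mathbb E[u'\mid Z,u].
$$

We first bound $\mathcal E=\|\hat u\|_F^2$. Let $f(z\mid u,u')$ and $f(z\mid u)$ be the conditional densities of $Z$. The Kullback–Leibler divergence of any law from the standard Gaussian is at least half the squared norm of its mean. Applied to the law of $u'$ given $(Z,u)$, this gives
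$$
\frac{\mathcal E}2\le\mathbb E\Big[\log\frac{f(Z\mid u,u')}{f(Z\mid u)}\ \Big|\ Z,u\Big].
$$

Both densities are mixtures of unit-covariance Gaussians whose means have norm at most $\sqrt b$. Any two such Gaussian densities satisfy $\int\phi_1^2/\phi_2\le e^{4b}$. Jensen's inequality and the joint convexity of $(s,t)\mapsto s^2/t$ give
$$
\mathbb E[e^{\mathcal E/2}\mid u]\le\mathbb E_{u'}\int\frac{f(z\mid u,u')^2}{f(z\mid u)}\,dz\le e^{4b}.
$$
Consequently,
$$
\mathbb E[\mathcal E\mid u]\le8b,\qquad\mathbb E[(\mathcal E-10b)_+\mid u]\le2e^{-b}\le2/p.\tag{6}
$$

For a fixed orthogonal projection $P$, (6) and (F1) imply
$$
\operatorname{tr}(P\,\mathbb E_yM^2)=\mathbb E_y\|PM\|_F^2\le4\,\mathbb E[\|uP\|^2\mathcal E]\le96b\,(n+\operatorname{rank}P).
$$
Let $P$ project onto the eigenvectors of $\mathbb E_yM^2$ with eigenvalues above $96b$. This yields $\operatorname{tr}(\mathbb E_yM^2-96bI)_+\le96nb$.

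For the second profile condition, use $\|M\|^2\le4\,\mathbb E[\|u\|^2\mathcal E\mid Z]$ and
$$
\|u\|^2\mathcal E\le90pb+10b(\|u\|^2-9p)_++\|u\|^2(\mathcal E-10b)_+.
$$
By (F1) and (6), the last two terms have expectation $O(b)$. Hence $\mathbb E_y(\|M\|^2-360pb)_+\lesssim b$. Increasing $\lambda$ preserves the first condition, so the proof is complete. ∎

**Lemma 8.** *Fix $\Sigma$ and the channels of a stage, with totals $(\nu,\lambda,\mu)$. Let $\mathbf M=\sum_kM_k$, where $M_k=M_{Q_k}(y_k,Z_k)$. Then*
$$
\mathbb E\|\mathbf M\|^2\lesssim\ell^2(\nu+\lambda+\mu).
$$
*Suppose also that its probe stage is run independently, with $r\le p$ copies of strength $b\le p$. Let $P$ be an orthogonal projection that is a function of the probe messages and annihilates all of them. Then*
$$
\mathbb E\|P\mathbf MP\|^2\lesssim\ell^2\Big(\frac{\nu p}{rb}+\lambda+\mu\Big).
$$

*Proof.* Let $\bar\Psi=\sum_k(\nu_k/\nu)\,\mathbb E\Psi_{Q_k}(y_k)$. The profile conditions give
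$$
\sum_k\mathbb EM_k^2\preceq\nu\bar\Psi+\lambda I,\qquad\mathbb E\max_k\|M_k\|^2\le\mu+\lambda.
$$
Since $\|\bar\Psi\|\le1$, the first claim follows from (F2).

For the second claim, condition on $P$ and note that $(PM_kP)^2\preceq PM_k^2P$. By (F2),
$$
\mathbb E\|P\mathbf MP\|^2\lesssim\ell\,\nu\,\mathbb E\|P\bar\Psi P\|+\ell^2(\lambda+\mu).\tag{7}
$$

Write the probe messages as $\sqrt b\,\psi_l+w_l$ for $l\in[r]$, and put $\hat\Psi=r^{-1}\sum_l\psi_l\psi_l^\top$. The input rows of a probe have the same law as the rows of $y_k$. Thus the $\psi_l$ are i.i.d. with $\mathbb E\psi_l\psi_l^\top=\bar\Psi$.

Because $P$ annihilates the messages, $P\psi_l=-Pw_l/\sqrt b$. By (F1),
$$
\mathbb E\|P\hat\Psi P\|\le\frac{6p}{rb}.
$$

It remains to compare $\bar\Psi$ with $\hat\Psi$. For $0\preceq A\preceq I$ we have $e^{-A}\preceq I-A/2$. Hence $\log\mathbb Ee^{-\psi_l\psi_l^\top}\preceq-\bar\Psi/2$. Apply (F3) to the matrices $-\psi_l\psi_l^\top$ and the deterministic matrix $r\bar\Psi/2$. This gives
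$$
\mathbb E\operatorname{tr}\exp\{r(\bar\Psi/2-\hat\Psi)\}\le p.
$$

So $\zeta=\|(\bar\Psi/2-\hat\Psi)_+\|$ satisfies $\mathbb Ee^{r\zeta}\le p+1$, and $\mathbb E\zeta\le\log(p+1)/r$. Since $\bar\Psi\preceq2\hat\Psi+2\zeta I$ and $b\le p$,
$$
\mathbb E\|P\bar\Psi P\|\le\frac{12p}{rb}+\frac{2\log(p+1)}r\lesssim\frac{\ell p}{rb}.
$$
Substituting this into (7) completes the proof. ∎
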